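# Beyond Trade-off Functions: A Short Proof of the Refinement Order on Unary LDP Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Local Differential Privacy (LDP) protocols with the same budget $\varepsilon$ can offer different protection, and the refinement order of Quantitative Information Flow (QIF) makes the difference precise. Gonze, Fernandes, Arcolezi, Palamidessi and Bielova recently used this order to classify Symmetric Unary Encoding (SUE), Optimized Unary Encoding (OUE) and Thresholding with Histogram Encoding (THE). Their argument uses posterior distributions, trade-off functions and a separate calculation for each pair of protocols. In this paper, we give a short, self-contained proof of their classification, including the exact threshold at which THE refines OUE. Once its two likelihood ratios are divided by $e^{\varepsilon/2}$, each bitwise mechanism becomes a point in the plane, and the comparisons can be read from the coordinates of three points. Finding the threshold takes one square root.

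## I. Introduction

Many locally private systems estimate frequencies by writing a user's value as a one-hot vector and randomizing each bit independently. SUE [2], OUE [3] and THE [3] all work this way, and they differ only in the $2\times2$ channel applied to a bit. It is therefore natural to ask: *when can one of these protocols be simulated from the output of another?* When it can, the simulated protocol is at least as safe against every adversary, and it is called a *refinement* of the other.

The central result of Gonze et al. [1, Section VI] is a classification of these refinements. Each protocol is ordered by its budget. At equal budgets, THE always refines SUE, the bitwise versions of SUE and OUE are incomparable, and bitwise THE refines bitwise OUE exactly when its threshold $\theta$ reaches an explicit value. These statements are Lemmas 5–11 and Corollary 1 of [1], and we collect them in Theorem 1.

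In this paper, **we derive the whole classification from one three-row table**. The starting observation is that bitwise THE is $\varepsilon/2$-LDP, because it post-processes a Laplace mechanism with that guarantee. The discussion in [1, Section VI-B] asserts the opposite and so sets this route aside. The observation suggests measuring likelihood ratios in units of $e^{\varepsilon/2}$. In these units, the two ratios of SUE equal $1$, those of OUE are reciprocal, and those of THE are each $1$ minus a square.

### A. Contribution

- We prove the classification of [1] directly from the definition of refinement, without invoking any outside result. In particular, we need neither the characterization of refinement by posteriors, nor the Neyman–Pearson lemma, nor the equivalence between refinement and $f$-differential privacy.
- We replace the six inequalities worked out separately in [1] by the identity $u(2-u)=1-(1-u)^2$. The same identity gives the OUE–THE threshold, with no discriminant to simplify and no second branch of solutions to exclude.
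- As a complement, we determine when the bitwise incomparability of SUE and OUE extends to the full protocols.

The proof of Theorem 1 is complete in Sections III–V. The appendix proves the complement. It also recovers the utility theorem and the local hashing formula of [1].

## II. Related Work

**Refinement of LDP protocols.** The closest work is [1], to which Theorem 1 is due, and we know of no other proof of it. That paper builds on the study of refinement for differentially private mechanisms in [4]. The fact that binary randomized response dominates every binary-input mechanism with the same privacy guarantee appears in [5] and [6]. It is the reason behind part 2 of the theorem, although our proof does not invoke it.

**Comparison of binary experiments.** Refinement is Blackwell's order on experiments [7], [8]. Comparing $2\times2$ experiments by their two likelihood ratios is classical; see [7] and Weber [9]. Our Lemma 1 is this criterion, which is also condition (3) of [1, Lemma 1]. We include a direct proof and claim no novelty for the criterion.

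**Structure of unary encodings.** The exact privacy level of a unary encoding is computed in [3], and its reconstruction rate in [10]. The factorization (3) below is standard and appears, for example, in [11]. The proof of our complement uses the known extremality of staircase columns [5], [12], through an equality argument like that of [11, Lemma 1].

## III. Background and Preliminaries

Fix an integer $k\ge2$ and write $[k]=\{1,\dots,k\}$. A *channel* is a finite row-stochastic matrix $A$, where $A_{x,y}$ is the probability of output $y$ on input $x$.

### A. Local Differential Privacy

For a channel $A$ with positive entries, let $\Lambda(A)$ be the least $\lambda$ such that $A_{x,y}\le\lambda A_{x',y}$ for all $x,x',y$. The channel is *$\varepsilon$-LDP* if $\Lambda(A)\le e^\varepsilon$.

### B. Quantitative Information Flow (QIF)

**Definition 1 (Refinement).** We say that $B$ *refines* $A$, written $A\sqsubseteq B$, if $AW=B$ for some channel $W$.

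The inequalities defining $\Lambda$ survive multiplication by $W$, so

$$A\sqsubseteq B\ \Longrightarrow\ \Lambda(A)\ge\Lambda(B).\tag{1}$$

## IV. LDP Protocols and their Leakages

### A. Unary Encoding Protocols

**Definition 2.** A *bitwise mechanism* is a channel on $\{0,1\}$ of the form

$$C=\begin{bmatrix}1-q&q\\1-p&p\end{bmatrix},\qquad 0<q\le p<1.$$

Its *likelihood ratios* are

$$a(C)=\frac{1-q}{1-p},\qquad b(C)=\frac pq.$$

The *one-hot protocol* $\widehat C$ encodes $x\in[k]$ as the $x$-th unit vector of $\{0,1\}^k$ and applies $C$ independently to each coordinate.

If $CW=D$, then applying $W$ independently to each output bit of $\widehat C$ produces $\widehat D$. Hence

$$C\sqsubseteq D\ \Longrightarrow\ \widehat C\sqsubseteq\widehat D.\tag{2}$$

**Channel Matrix:** Let $\mu$ be the law of $k$ independent Bernoulli($q$) bits. The input $x$ changes only the law of coordinate $x$, so

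$$\widehat C_{x,y}=\mu(y)\cdot\begin{cases}b(C)&\text{if }y_x=1,\\1/a(C)&\text{if }y_x=0.\end{cases}\tag{3}$$

In particular, $\Lambda(\widehat C)=a(C)\,b(C)$.

### B. SUE, OUE and THE

For $\varepsilon\ge0$ and $\theta\in(1/2,1)$, put

$$s=e^{\varepsilon/2},\qquad c=\frac{s^2+1}{2s},\qquad u=s^{-\theta},\qquad v=s^{\theta-1}.$$

The columns $p$ and $q$ of Table I define the three bitwise mechanisms, exactly as in [1].

**Table I. The three mechanisms and their normalized likelihood ratios.**

| Mechanism | $p$ | $q$ | $a/s$ | $b/s$ |
|---|---|---|---|---|
| SUE, $S_\varepsilon$ | $s/(s+1)$ | $1/(s+1)$ | $1$ | $1$ |
| OUE, $O_\varepsilon$ | $1/2$ | $1/(s^2+1)$ | $1/c$ | $c$ |
| THE, $T_{\varepsilon,\theta}$ | $1-v/2$ | $u/2$ | $1-(1-u)^2$ | $1-(1-v)^2$ |

The ratios in the first two rows follow by substitution. In the third row, $uv=1/s$ gives

$$\frac as=\frac{2-u}{sv}=u(2-u)=1-(1-u)^2,$$

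and exchanging $u$ with $v$ gives $b/s$.

## V. Formal Analysis of LDP Protocols

**Theorem 1 (Gonze et al. [1]).** *Let $k\ge2$ and $\theta\in(1/2,1)$.*

1. *Let $M_\varepsilon$ be any one of the families $S_\varepsilon$, $O_\varepsilon$, $T_{\varepsilon,\theta}$. For all $\varepsilon,\varepsilon'\ge0$,*
$$\varepsilon\ge\varepsilon'\iff M_\varepsilon\sqsubseteq M_{\varepsilon'}\iff\widehat M_\varepsilon\sqsubseteq\widehat M_{\varepsilon'}.$$
2. *For $\varepsilon\ge0$, we have $S_\varepsilon\sqsubseteq T_{\varepsilon,\theta}$.*
3. *For $\varepsilon>0$, neither of $S_\varepsilon$ and $O_\varepsilon$ refines the other.*
4. *For $\varepsilon>0$, we have $O_\varepsilon\sqsubseteq T_{\varepsilon,\theta}$ if and only if*
$$\theta\ge\theta^*(\varepsilon):=\frac{2\ln\!\big(e^\varepsilon+1+(e^{\varepsilon/2}-1)\sqrt{e^\varepsilon+1}\big)-\varepsilon-2\ln2}{\varepsilon}.$$
*Moreover, $\theta^*(\varepsilon)\to1/\sqrt2$ as $\varepsilon\to0$.*

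*The refinements in parts 2 and 4 carry over to the one-hot protocols.*

In [1], the limit $1/\sqrt2$ is recorded as the threshold at $\varepsilon=0$. At $\varepsilon=0$ itself, all three mechanisms have $p=q=1/2$, so refinement holds for every $\theta$.

The proof uses one lemma, which amounts to drawing a line through two points.

**Lemma 1.** *Bitwise mechanisms satisfy $C\sqsubseteq D$ if and only if $a(C)\ge a(D)$ and $b(C)\ge b(D)$.*

*Proof.* Let $C$ and $D$ have parameters $(p,q)$ and $(p',q')$. A channel that outputs $1$ with probability $w_i$ on input $i$ turns a Bernoulli($t$) bit into a Bernoulli($f(t)$) bit, where $f(t)=(1-t)w_0+tw_1$. So $C\sqsubseteq D$ says that some affine map $f:[0,1]\to[0,1]$ has $f(q)=q'$ and $f(p)=p'$.

If $p=q$, both sides of the lemma say that $p'=q'$. Otherwise, exactly one affine function $f$ takes these two values. It is nondecreasing, so it maps $[0,1]$ into itself if and only if

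$$f(0)=\frac{pq'-qp'}{p-q}\qquad\text{and}\qquad 1-f(1)=\frac{(1-q)(1-p')-(1-p)(1-q')}{p-q}$$

are both nonnegative. These conditions are $b(C)\ge b(D)$ and $a(C)\ge a(D)$, respectively. ∎

### A. Refinement Families

*Proof of part 1.* In every row of Table I, $p$ is nondecreasing and $q$ is strictly decreasing in $\varepsilon$. Thus $a$ and $b$ are strictly increasing in $\varepsilon$, and so is $\Lambda(\widehat M_\varepsilon)=ab$. Lemma 1, (2) and (1) now give

$$\varepsilon\ge\varepsilon'\ \Rightarrow\ M_\varepsilon\sqsubseteq M_{\varepsilon'}\ \Rightarrow\ \widehat M_\varepsilon\sqsubseteq\widehat M_{\varepsilon'}\ \Rightarrow\ \Lambda(\widehat M_\varepsilon)\ge\Lambda(\widehat M_{\varepsilon'})\ \Rightarrow\ \varepsilon\ge\varepsilon'.\qquad∎$$

### B. Comparing Mechanisms

By Lemma 1, comparing mechanisms at a fixed $\varepsilon$ means comparing the last two columns of Table I.

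**THE and SUE mechanisms**

*Proof of part 2.* Both entries for SUE equal $1$, and both entries for THE are at most $1$. ∎

**OUE and SUE mechanisms**

*Proof of part 3.* Since $c=\cosh(\varepsilon/2)>1$, we have $1/c<1<c$. ∎

**THE and OUE mechanisms**

*Proof of part 4.* In the last column, $c>1\ge1-(1-v)^2$. So refinement holds if and only if $1/c\ge1-(1-u)^2$. Since $1-u\ge0$, this is equivalent to

$$1-u\ \ge\ r,\qquad\text{where}\quad r=\sqrt{1-\frac1c}=\frac{s-1}{\sqrt{s^2+1}}\in(0,1).$$

As $u=e^{-\varepsilon\theta/2}$, the condition reads

$$\theta\ \ge\ \frac2\varepsilon\ln\frac1{1-r}.$$

The right side is $\theta^*(\varepsilon)$, because $1-r^2=1/c$ gives

$$\frac1{1-r}=c(1+r)=\frac{s^2+1+(s-1)\sqrt{s^2+1}}{2s}.$$

As $\varepsilon\to0$, we have $r\sim\varepsilon/(2\sqrt2)$, and so $\theta^*(\varepsilon)\sim2r/\varepsilon\to1/\sqrt2$. ∎

The last sentence of Theorem 1 follows from (2). This completes its proof.

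**Remarks.** Part 3 is stated for bitwise mechanisms, as it is in [1]. The next result, proved in the appendix, shows that this restriction is necessary.

**Proposition 1.** *Let $\varepsilon>0$. Then $\widehat O_\varepsilon\not\sqsubseteq\widehat S_\varepsilon$, while*

$$\widehat S_\varepsilon\sqsubseteq\widehat O_\varepsilon\iff\frac{2(s^2+1)}{(s+1)^2}\left(\frac{s^2+1}{s^2+s}\right)^{k-2}\ge1.$$

Thus the full protocols are incomparable for fixed $\varepsilon$ and large $k$. On the other hand, OUE strictly refines SUE when $k=2$, and also for each fixed $k$ once $\varepsilon$ is large enough.

## VI. Conclusion

We have reduced the classification of [1] to the coordinatewise comparison of three points:

$$(1,1),\qquad(1/c,\ c),\qquad\big(1-(1-u)^2,\ 1-(1-v)^2\big).$$

The coordinates also explain the result. SUE divides its budget equally between the two likelihood ratios. OUE divides the same budget unequally, so the two are incomparable on bits. THE spends at most half of the budget on each ratio, so it refines SUE, and only one ratio can prevent it from refining OUE.

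## VII. Perspectives for Future Research

**Full OUE and THE protocols:** Part 4 gives a sufficient condition for $\widehat O_\varepsilon\sqsubseteq\widehat T_{\varepsilon,\theta}$. An exact condition in terms of $k$ would be a natural companion to Proposition 1.

**Rounded parameters:** Subset selection and optimized local hashing change their output alphabets as $\varepsilon$ varies. Lemma 1 does not apply to them, and we have not addressed their refinement order.

## Appendix

Nothing below is used in the proof of Theorem 1.

### A. Leakage Analysis using Bayes Capacity

The Bayes capacity of a channel is the sum of its column maxima. In (3), the maximum of column $y$ is $b\,\mu(y)$ if $y\ne0$, and $\mu(y)/a$ if $y=0$. So the capacity is

$$b-(b-1/a)(1-q)^k.\tag{4}$$

This gives the formulas of [1] and [10] for SUE, OUE and THE without binomial sums.

The local hashing channel of [1] outputs a uniformly random function $h:[k]\to[g]$ together with a value $z\in[g]$. This value equals $h(x)$ with probability $p=e^\varepsilon/(e^\varepsilon+g-1)$, and is otherwise uniform on the remaining values. The matrix again has the form (3), with $q=1/g$, with $\mu$ uniform on the pairs $(h,z)$, and with the event $h(x)=z$ in place of $y_x=1$. Under $\mu$, none of these $k$ events occurs with probability $(1-q)^k$, so (4) applies. Dividing by $k$ gives the optimal reconstruction rate under a uniform prior,

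$$\frac{e^\varepsilon g^k+(g-1)^k(1-e^\varepsilon)}{(e^\varepsilon+g-1)\,k\,g^{k-1}},$$

which is [1, Proposition 1].

### B. Monotonicity of Utility

A *utility* is an optimal expected gain

$$\mathcal U(A)=\max_R\sum_{x,w}\pi_x\,(AR)_{x,w}\,\gamma(w,x),$$

where $\pi$ is a prior, $\gamma$ is a gain function (a negated loss), and $R$ ranges over channels from outputs to a finite set of actions.

Suppose that a family satisfies $\varepsilon\ge\varepsilon'\iff M_\varepsilon\sqsubseteq M_{\varepsilon'}$. The statement labelled Theorem 1 in [1] says that $\varepsilon\ge\varepsilon'$ if and only if $\mathcal U(M_\varepsilon)\ge\mathcal U(M_{\varepsilon'})$. The latter must be read as holding for all $\mathcal U$, since a constant gain distinguishes nothing. So read, the statement is an instance of Blackwell's theorem [8], whose standard proof we recall.

If $B=AW$, then any rule $R$ for $B$ is matched by the rule $WR$ for $A$, so $\mathcal U(A)\ge\mathcal U(B)$. Otherwise $B$ lies outside the compact convex set of all products $AW$, so some $\gamma$ satisfies

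$$\sum_{x,w}B_{x,w}\,\gamma(w,x)>\max_W\sum_{x,w}(AW)_{x,w}\,\gamma(w,x).$$

With this $\gamma$ and the uniform prior, $\mathcal U(B)>\mathcal U(A)$. ∎

### C. Proof of Proposition 1

Let $C,D\in\{S_\varepsilon,O_\varepsilon\}$. Both mechanisms have $ab=s^2$, so (3) becomes

$$\widehat C_{x,y}=m_C(y)\,s^{2y_x},\qquad m_C(y)=\mu_C(y)/a(C),$$

where $\mu_C$ is the law $\mu$ belonging to $C$. We claim that $\widehat C\sqsubseteq\widehat D$ if and only if $m_C(y)\ge m_D(y)$ for every nonconstant $y\in\{0,1\}^k$.

Suppose these inequalities hold. Keep a nonconstant output $y$ with probability $m_D(y)/m_C(y)$. In all other cases, output $\mathbf 0$ or $\mathbf 1$ with probabilities in the ratio $\widehat D_{x,\mathbf 0}:\widehat D_{x,\mathbf 1}$, which does not depend on $x$. This reproduces the nonconstant columns of $\widehat D$. Since rows sum to one, it reproduces the other two columns as well.

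Conversely, let $\widehat CW=\widehat D$ and let $y$ be nonconstant. Whenever $y_i=1$ and $y_j=0$,

$$0=s^2\widehat D_{j,y}-\widehat D_{i,y}=\sum_z m_C(z)\big(s^{2+2z_j}-s^{2z_i}\big)W_{z,y}.$$

Since $s>1$, each bracket is nonnegative, and it vanishes only if $z_i=1$ and $z_j=0$. Ranging over all such $i,j$, we see that $W_{z,y}>0$ forces $z=y$. Hence $m_D(y)=m_C(y)W_{y,y}\le m_C(y)$, which proves the claim.

If $y$ has $n$ zeros, where $1\le n\le k-1$, then

$$m_S(y)=\frac{s^{n-1}}{(s+1)^k},\qquad m_O(y)=\frac{s^{2n-2}}{2(s^2+1)^{k-1}},\qquad\frac{m_S(y)}{m_O(y)}=\frac{2(s^2+1)^{k-1}}{s^{n-1}(s+1)^k}.$$

At $n=1$ the ratio exceeds $1$, because $2(s^2+1)>(s+1)^2$ and $s^2+1>s+1$. So $\widehat O_\varepsilon\not\sqsubseteq\widehat S_\varepsilon$. The ratio is smallest at $n=k-1$, where it equals the expression in the proposition. The claim then gives the stated criterion for $\widehat S_\varepsilon\sqsubseteq\widehat O_\varepsilon$. ∎
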